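\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof for multi-component separation and inpainting]
{A short proof of the recovery guarantee for multi-component separation
and inpainting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Geometric separation, inpainting, $l_1$ minimization, wavelets,
shearlets, Gabor frames}

\begin{abstract}
An image made of point singularities, a line singularity and texture can be
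split into these three layers by $l_1$ minimization, even when a thin strip of
it is missing. By a theorem of Do, the error at scale $j$ decays faster than
every power of $2^{-j}$. The original proof passes through three joint
concentrations and ten cluster coherences, and imports two shearlet estimates.
In this paper we give a short, self-contained proof. The missing strip is
handled by the Cauchy--Schwarz inequality and one integration by parts, and the
separation then follows from H\"older's inequality. The same proof covers the
unconstrained algorithm with regularization parameter at least $C_02^{2j}$. We
also show that the value $C_0=1$ of the original statement can fail.
\end{abstract}

\maketitle

\section{Introduction}

Many images are superpositions of layers with different geometry, such as
stars, filaments and oscillating patterns, and some of their pixels are lost
during acquisition. Morphological component analysis \cite{ESQD} treats both
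difficulties together. It assigns to each layer a frame in which that layer is
sparse, and minimizes the total $l_1$ norm of the coefficients. Donoho and
Kutyniok \cite{DK} proved that this principle separates points from curves at
fine scales, and introduced joint concentration and cluster coherence for the
purpose. Guo and Labate \cite{GL3} later simplified the proof of that result.
The same tools have led to inpainting theorems for one component
\cite{GK,GLA,KKZ}, to separation with general frames \cite{DG}, and to
simultaneous separation and inpainting of two components \cite{DLK,KM}.

Do \cite{Do} carried the theory over to several components. The main theorem of
that paper, \cite[Theorem 5.4]{Do}, says that wavelets, shearlets and a Gabor
frame recover points, a line and texture at scale $j$ with error $o(2^{-Lj})$
for every $L$, when a strip of width $o(2^{-(1+\epsilon)j})$ is missing. Its
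proof, the only one we know of, is long. It bounds three joint concentrations
by cluster coherences, proves sparsity separately for each frame, and then
estimates ten cluster coherences. The sparsity of the line and the inpainting
estimate for shearlets are quoted from \cite{GK} and \cite{DLK}.

In this paper we prove the theorem directly. The only result about the three
systems that we quote is the Parseval property of the shearlet frame. Three
observations shorten the argument.
\begin{enumerate}
\item The $L^2$ norms on the strip of all significant wavelets and shearlets
have a sum that tends to zero. For these two frames the Cauchy--Schwarz
inequality therefore removes the strip, and no truncated wavelet or shearlet is
ever compared with another frame element.
\item A truncated Gabor element of frequency $\nu$ has inner product
$O(|\nu|^{-1/2})$ with every wavelet and shearlet, whatever its scale. The
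texture is then handled by counting.
\item All three frames consist of modulated affine copies of uniformly smooth
windows. A single formula gives the sparsity of all three components.
\end{enumerate}

We keep several ideas from earlier work. Clusters of significant coefficients
come from \cite{DK,KKZ}, and ours are essentially those of \cite{Do}.
Lemma~\ref{lem:min} is the usual first step in $l_1$ recovery \cite{DH,DK}, and
multiplying a pairwise coherence by a number of coefficients goes back to
\cite{DH}. Observation (1) is in the spirit of the Hilbert--Schmidt bound of
Donoho and Stark \cite{DS}. The estimates \eqref{eq:overlap} and
\eqref{eq:residual} below are those of
\cite[Proposition 5.10(ii) and Section 5.8]{Do}.

\subsection{Outline}
Section~\ref{sec:form} describes the two algorithms. Section~\ref{sec:abs}
derives the one consequence of minimality that we need, and deduces from it the
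abstract guarantee for $N$ components. In Section~\ref{sec:app} we state and
prove the main results, Theorems~\ref{thm:1} and~\ref{thm:2}.
Section~\ref{sec:lambda}, which those proofs do not use, explains why
Theorem~\ref{thm:2} contains a constant that is absent from
\cite[Theorem 5.5]{Do}. Section~\ref{sec:sum} concludes.

\section{Mathematical formulation}\label{sec:form}

\subsection{Notation and definitions}
We write $\hat u(\xi)=\int u(x)e^{-2\pi i x\cdot\xi}\,dx$, denote the inverse
transform by $\check u$, and call $\supp\hat u$ the \emph{spectrum} of $u$. The
elements of a frame $\Phi$ for a Hilbert space $\mathcal H$ are called
\emph{atoms}, and $\Phi^*u=(\ip u\varphi)_{\varphi\in\Phi}$. If $A$ is a lower
frame bound, then
\begin{equation}\label{eq:lower}
\|u\|_2\le A^{-1/2}\|\Phi^*u\|_2\le A^{-1/2}\|\Phi^*u\|_1 .
\end{equation}
A \emph{synthesis dual} of $\Phi$ is a family $\Phi^d=(\varphi^d)$ with
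$u=\sum_\varphi\ip u\varphi\varphi^d$ for all $u$. A tight frame with bound $A$
has the synthesis dual $A^{-1}\Phi$.

\subsection{Separation and inpainting via $l_1$ minimization}
Let $P_K$ and $P_M=I-P_K$ be the orthogonal projections of $\mathcal H$ onto
the known and the missing part. We observe $P_Kf$, where $f=f_1+\dots+f_N$, and
seek the components $f_m$. We are given frames $\Phi_1,\dots,\Phi_N$ with
$\|\Phi_m^*f_m\|_1<\infty$. The two algorithms of \cite{Do} are as follows.

\medskip
\begin{algorithm}[H]
\KwData{$P_Kf$ and the frames $\Phi_1,\dots,\Phi_N$.}
\KwResult{a minimizer $(f_1^\star,\dots,f_N^\star)$ of
$\sum_m\|\Phi_m^*u_m\|_1$ subject to $P_K\sum_m u_m=P_Kf$.}
\caption{Constrained problem}\label{alg:1}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\KwData{$P_Kf$, the frames, $\lambda>0$, and
$\mathcal R:\mathcal H\to[0,\infty]$ with $\mathcal R(0)=0$.}
\KwResult{a minimizer $(f_1^\star,\dots,f_N^\star)$ of
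$\sum_m\|\Phi_m^*u_m\|_1+\lambda\mathcal R\big(P_K\sum_m u_m-P_Kf\big)$.}
\caption{Unconstrained problem}\label{alg:2}
\end{algorithm}

\medskip
Algorithm~\ref{alg:1} is the case of Algorithm~\ref{alg:2} in which
$\mathcal R(u)=\infty$ for all $u\ne0$, so we can treat them together.

\section{Theoretical guarantee for both algorithms}\label{sec:abs}

Fix a minimizer and subfamilies $\Lambda_m\subset\Phi_m$, called
\emph{clusters}. Put $z_m=f_m^\star-f_m$, $z=\sum_m z_m$, and
\[
E=\sum_m\|\Phi_m^*z_m\|_1,\quad
E_\Lambda=\sum_m\sum_{\varphi\in\Lambda_m}|\ip{z_m}\varphi|,\quad
\delta=\sum_m\sum_{\varphi\in\Phi_m\setminus\Lambda_m}|\ip{f_m}\varphi| .
\]
Since $P_K+P_M=I$, we have
\begin{equation}\label{eq:id}
z_m-P_Kz=P_Mz-\sum_{n\ne m}z_n=P_Mz_m-\sum_{n\ne m}P_Kz_n .
\end{equation}

\begin{lemma}\label{lem:min}
We have $E+\lambda\mathcal R(P_Kz)\le 2E_\Lambda+2\delta<\infty$.
\end{lemma}

\begin{proof}
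Comparison with the true components gives
\[
\sum_m\big(\|\Phi_m^*(f_m+z_m)\|_1-\|\Phi_m^*f_m\|_1\big)
+\lambda\mathcal R(P_Kz)\le0 .
\]
In particular $E<\infty$. Apply
$|\alpha+\beta|-|\alpha|\ge|\beta|-2\min(|\alpha|,|\beta|)$ to
$\alpha=\ip{f_m}\varphi$ and $\beta=\ip{z_m}\varphi$, and bound the minimum by
$|\beta|$ on the clusters and by $|\alpha|$ elsewhere.
\end{proof}

The main theorems use nothing further from this section. For completeness we
note that the abstract guarantees \cite[Theorems 3.7 and 4.1]{Do} follow at
once, in the corrected form below.

\begin{theorem}\label{thm:abs}
Let $\Phi_1,\dots,\Phi_N$ have a common lower frame bound $A$ and synthesis
duals $\Phi_n^d$. Suppose that
\[
\mu:=\max_n\sup_{\chi\in\Phi_n^d}\Big(
\sum_{\varphi\in\Lambda_n}|\ip\chi{P_M\varphi}|
+\sum_{m\ne n}\sum_{\varphi\in\Lambda_m}|\ip\chi{P_K\varphi}|\Big)<\frac12 .
\]
For Algorithm~\ref{alg:2}, suppose also that
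$2\sum_m\sum_{\varphi\in\Lambda_m}|\ip u\varphi|\le\lambda\mathcal R(u)$ for
all $u$. Then
\[
\sum_m\|f_m^\star-f_m\|_2\le A^{-1/2}\,\frac{2\delta}{1-2\mu}.
\]
\end{theorem}

\begin{proof}
Expand each $z_n$ in $\Phi_n^d$ in the last expression of \eqref{eq:id}. This
gives $E_\Lambda\le\mu E+\frac12\lambda\mathcal R(P_Kz)$. Now use
Lemma~\ref{lem:min} and \eqref{eq:lower}.
\end{proof}

\begin{remark}
The statements in \cite{Do} differ from Theorem~\ref{thm:abs} in three ways,
and each correction is necessary. First, \cite[Definition 3.5]{Do} takes the
modulus after summing over the cluster. Replacing every atom $\varphi$ by the
pair $\pm\varphi/\sqrt2$ makes that quantity zero without changing the output
of Algorithm~\ref{alg:1}. Second, the factor $A^{-1/2}$ is omitted, although
multiplying all frames by a small constant shrinks $\delta$ and changes neither
$\mu$ nor that output. Third, the factor $2$ in the condition on $\lambda$ is
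omitted, although on $\mathcal H=\mathbb C$ the function $|u|+|u-1|$ has the
minimizer $0$.
\end{remark}

\section{Separation and inpainting of points, a line and texture}
\label{sec:app}

From now on $\mathcal H=L^2(\mathbb R^2)$, $N=3$, and $0<\epsilon<1$ is fixed.
The setting is that of \cite[Section 5]{Do}. We spell out the smoothness of $w$
and $W$ and the low-pass and boundary atoms, which that paper inherits from
\cite{GK,GL}. Constants in $\lesssim$ may depend on the model, the windows and
the exponent $L$, but not on $j$ or on the atoms involved.

\subsection{Model of the components}
The point component is
\[
\mathcal P(x)=\sum_{y\in Y_1}|x-y|^{-3/2},\qquad
\hat{\mathcal P}(\xi)=c|\xi|^{-1/2}\sum_{y\in Y_1}e^{-2\pi i y\cdot\xi},
\]
where $c>0$ is an absolute constant and $Y_1$ is a finite set. The points lie
in the known region, so $Y_1$ does not meet the axis $x_1=0$.

The line component is the measure $w\mathcal L$ with density $w(x_1)$ on
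$Y_2=[-\rho,\rho]\times\{0\}$, where $w\in C^\infty(\mathbb R)$ is supported in
$[-\rho,\rho]$. Its Fourier transform is $\hat w(\xi_1)$.

For the texture, let $\hat g$ be smooth and supported in $[-1,1]^2$, with
$\sum_{n\in\mathbb Z^2}|\hat g(\xi+n)|^2=1$. We set $Y_3=\{0\}$ and
\[
\mathcal T(x)=\sum_{n\in I_T}d_n\,g(x)e^{2\pi i n\cdot x},\qquad
|d_n|\lesssim(1+|n|)^\gamma ,
\]
where $\gamma\ge0$ is fixed and $I_T\subset\mathbb Z^2$ satisfies
\begin{equation}\label{eq:texture}
\#\{n\in I_T:|n|_\infty\le4^j\}\lesssim2^{(1-\epsilon)j}.
\end{equation}
In \cite{Do} one has $\gamma=0$, and the bound $2^{(1-\epsilon)j}$ is imposed
on a neighbourhood of $I_T$ within the $j$-th frequency corona. Summing over
the coronas gives \eqref{eq:texture}.

\subsection{Sparsifying systems}
Let $\hat\Xi$ be smooth, with $0\le\hat\Xi\le1$, equal to $1$ on
$[-\frac1{16},\frac1{16}]$ and supported in $[-\frac18,\frac18]$. Put
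\[
\hat\Theta(\xi)=\hat\Xi(\xi_1)\hat\Xi(\xi_2),\quad
W(\xi)=\big(\hat\Theta^2(\xi/4)-\hat\Theta^2(\xi)\big)^{1/2},\quad
W_s(\xi)=W(4^{-s}\xi).
\]
We assume that $W$ is smooth, and then call $\Xi$ \emph{admissible}. We have
$\hat\Theta^2+\sum_{s\ge0}W_s^2=1$, and $W_s$ is supported in
$4^s/16\le|\xi|_\infty\le4^s/2$. Thus $W_sW_{s'}=0$ when $|s-s'|\ge2$. Let
$\upsilon$ be smooth and supported in $[-1,1]$, with
$\sum_{l\in\mathbb Z}|\upsilon(t-l)|^2=1$, with $\upsilon(0)=1$, and with all
derivatives vanishing at $0$.

Up to unimodular factors, which do not affect the algorithms, each of our
frames is a union of \emph{channels}
\begin{equation}\label{eq:channel}
\varphi_k(x)=a\,e^{2\pi i\nu\cdot x}\,\theta(Bx-k),\qquad
k\in\mathbb Z^2,\quad a=|\det B|^{1/2}.
\end{equation}
We call $a$ the \emph{height} of the channel and of its atoms.
\begin{itemize}
\item \emph{Wavelets $\Phi_1$.} Here $\nu=0$. There is a low-pass channel with
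$B=I$ and $\theta=\Theta$, and for each scale $s\ge0$ a channel with $B=4^sI$
and $\hat\theta=W$, of height $2^{2s}$.

\item \emph{Shearlets $\Phi_2$.} Again $\nu=0$, and the low-pass channel is the
same. For $s\ge0$ and $|l|<2^s$ there is a vertical channel of height
$2^{3s/2}$, with
\[
B=\begin{pmatrix}2^s&0\\ l2^s&4^s\end{pmatrix},\qquad
\hat\theta(\eta)=W(4^{-s}B^T\eta)\,\upsilon(\eta_1/\eta_2).
\]
In the variable $\xi=B^T\eta$ this window is
$W_s(\xi)\upsilon(2^s\xi_1/\xi_2-l)$. Exchanging the coordinates gives the
horizontal channels. For $l=\pm2^s$ the vertical and horizontal windows are
joined along the diagonal into one boundary window, which is normalized by a
constant factor. Its matrix is $I$ if $s=0$ and twice the horizontal matrix if
$s\ge1$. In the latter case the angular factor of $\hat\theta$, as a function
of $t=\eta_2/\eta_1$, is $\upsilon(t)$ for $t/l\le0$ and
$\upsilon(-t/(1+t/l))$ for $t/l\ge0$.

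\item \emph{Gabor atoms $\Phi_3$.} For each $\nu\in\mathbb Z^2$ there is a
channel with $B=2I$ and $\theta=\frac12g(\cdot/2)$, so that
$\varphi_k(x)=e^{2\pi i\nu\cdot x}g(x-k/2)$.
\end{itemize}

By Parseval's identity for Fourier series, $\Phi_1$ and $\Phi_3$ are tight
frames with bounds $1$ and $4$. Guo and Labate \cite{GL} proved that $\Phi_2$
is a Parseval frame for $L^2(\mathbb R^2)$.

The functions $\hat\theta$ are supported in a fixed ball, and their derivatives
of each order are uniformly bounded. For shearlets this holds because the
matrices $4^{-s}B$ are bounded and, on $\supp\hat\theta$, the angular variable
is bounded and its denominator has modulus comparable to $1$. Hence the
functions $\theta$ are uniformly Schwartz, and \eqref{eq:channel} gives
\begin{equation}\label{eq:size}
\|\varphi_k\|_1\lesssim a^{-1},\qquad \sum_k|\varphi_k(x)|\lesssim a .
\end{equation}
For wavelets and shearlets it also gives
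\begin{equation}\label{eq:grad}
\|\nabla\varphi_k\|_1\lesssim\|B\|\,a^{-1}\lesssim a .
\end{equation}

\subsection{Multiscale setting}
Let $\hat F_j=W_j$. At scale $j$ the components to be recovered are
\[
f_1=F_j*\mathcal P,\qquad f_2=F_j*w\mathcal L,\qquad f_3=F_j*\mathcal T,
\]
and $P_M$ is multiplication by the indicator of the strip $|x_1|\le h_j$. The
algorithms use the full frames and minimize over all triples in
$L^2(\mathbb R^2)$.

\subsection{Main results}
The first theorem contains \cite[Theorem 5.4]{Do}.

\begin{theorem}\label{thm:1}
Let $0<h_j=O(2^{-(1+\epsilon)j})$. For large $j$ Algorithm~\ref{alg:1} has a
solution, and for every $L\in\mathbb N$ all solutions satisfy
\[
\sum_{m=1}^3\|f_m^\star-f_m\|_2=o(2^{-Lj}),\qquad j\to\infty .
\]
In particular, if the norms $\|f_m\|_2$ are bounded below, as they are assumed
to be in \cite{Do}, then
$\sum_m\|f_m^\star-f_m\|_2/\|f_m\|_2=o(2^{-Lj})$.
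\end{theorem}

\begin{theorem}\label{thm:2}
Under the same hypotheses there is a constant $C_0$ such that the conclusions
of Theorem~\ref{thm:1} hold for Algorithm~\ref{alg:2} with
$\mathcal R(u)=\|u\|_{L^1}$ and any $\lambda\ge C_02^{2j}$.
\end{theorem}

For the proofs, let $j$ be large and write
\[
R=2^j,\qquad r=R^{\epsilon/4},\qquad h=h_j .
\]
We call the following channels \emph{active}: the three wavelet channels with
$|s-j|\le1$, the nine vertical shearlet channels with $|s-j|\le1$ and
$|l|\le1$, and the Gabor channels for which $\nu+[-1,1]^2$ meets the spectrum
of $f_3$. Since $\hat f_3=W_j\sum_{n\in I_T}d_n\hat g(\cdot-n)$, an active
Gabor channel has $|\nu|\gtrsim R^2$, and by \eqref{eq:texture} there are
$O(R^{1-\epsilon})$ such channels.

Let $\Lambda_m$ consist of the atoms $\varphi_k$ in the active channels of
$\Phi_m$ for which $\dist(k,BY_m)\le r$. In an active shearlet channel, $BY_2$
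is a segment of length $O(R)$ and slope $l\in\{-1,0,1\}$. Therefore
\begin{equation}\label{eq:count}
\#\Lambda_1\lesssim r^2,\qquad \#\Lambda_2\lesssim rR,\qquad
\#\Lambda_3\lesssim r^2R^{1-\epsilon},
\end{equation}
and $\Lambda_2$ contains $O(r)$ atoms for each value of $k_1$.

\subsection{Estimate of the approximation error}

\begin{lemma}\label{lem:tail}
For every $L$ we have $\delta\lesssim R^{-L}$.
\end{lemma}

\begin{proof}
Suppose that $\hat u(\xi)=b(\xi)e^{-2\pi i y\cdot\xi}$ with $b\in C_c^\infty$.
In any channel, Plancherel's theorem, the substitution $\xi=\nu+B^T\eta$ and
$L$ integrations by parts give
\begin{equation}\label{eq:coef}
|\ip u{\varphi_k}|
=a\Big|\int b(\nu+B^T\eta)\overline{\hat\theta(\eta)}\,
e^{2\pi i\eta\cdot(k-By)}d\eta\Big|
\lesssim\frac{a\,M_L}{(1+|k-By|)^L},
\end{equation}
where $M_L$ is the $C^L$ norm of $\eta\mapsto b(\nu+B^T\eta)$ on
$\supp\hat\theta$.

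Each $f_m$ is an integral of such functions $u$ against a fixed finite measure
in $y\in Y_m$, with $b=c|\xi|^{-1/2}W_j$, $b=W_j$ and $b=\hat f_3$ for
$m=1,2,3$. In an active channel we have $M_L\lesssim1$ for $m=1,2$, because
$\|B\|\lesssim R^2$, and $M_L\lesssim R^{2\gamma}$ for $m=3$. There are $O(R)$
active channels, of height $O(R^2)$, and outside $\Lambda_m$ we have
$|k-By|>r$ for all $y\in Y_m$. So the active channels contribute
$O(R^{3+2\gamma}r^{2-L})$ to $\delta$, for every $L\ge3$. This is smaller than
any given power of $R^{-1}$ once $L$ is large.

In the inactive channels all coefficients vanish, except possibly in the $O(R)$
shearlet channels with $|s-j|\le1$. Each of these is horizontal or has
$|l|\ge2$, so $|\xi_1|\ge2^{-s}|\xi|_\infty\gtrsim R$ on its spectrum. Apply
\eqref{eq:coef} to $u=f_2$, with $y=0$, $b=W_j(\xi)\hat w(\xi_1)$ and $L=3$.
Since $\hat w$ is a Schwartz function and $\|B\|\lesssim R^2$, the norm $M_3$
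decays faster than every power of $R^{-1}$. So does the contribution
$O(R^3M_3)$ of these channels.
\end{proof}

\subsection{Estimates on the missing strip}

\begin{lemma}\label{lem:strip}
We have $\sum_{\varphi\in\Lambda_1\cup\Lambda_2}\|P_M\varphi\|_2\to0$ as
$j\to\infty$.
\end{lemma}

\begin{proof}
In the channels concerned, the first row of $B$ is $(B_{11},0)$. Hence
\[
\|P_M\varphi_k\|_2^2=\int_{|x_1+k_1|\le B_{11}h}|\theta(x)|^2\,dx .
\]
For a shearlet, $B_{11}h\lesssim R^{-\epsilon}$, so
$\|P_M\varphi_k\|_2\lesssim R^{-\epsilon/2}(1+|k_1|)^{-2}$. The sum over
$\Lambda_2$ is thus $O(rR^{-\epsilon/2})=o(1)$. For a wavelet, let $d>0$ be the
distance from $Y_1$ to the axis $x_1=0$. On the domain of integration,
$|x_1|\ge B_{11}(d-h)-r\gtrsim R^2$, so $\|P_M\varphi_k\|_2\lesssim R^{-1}$.
The sum over $\Lambda_1$ is $O(r^2R^{-1})=o(1)$.
\end{proof}

Truncation destroys band limitation, so the next lemma has to cover atoms
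$\chi$ of every scale.

\begin{lemma}\label{lem:gabor}
Let $\varphi\in\Lambda_3$. Then $|\ip\chi{P_M\varphi}|\lesssim R^{-1}$ for all
$\chi\in\Phi_3$, and $|\ip\chi{P_K\varphi}|\lesssim R^{-1}$ for all
$\chi\in\Phi_1\cup\Phi_2$.
\end{lemma}

\begin{proof}
Write $\varphi=e^{2\pi i\nu\cdot x}G$, where $G$ is a translate of $g$. The
integrals of $|G|$ over vertical lines are uniformly bounded, so
$\|P_M\varphi\|_1\lesssim h\lesssim R^{-1}$. This proves the first claim.

Let $\chi$ be a wavelet or shearlet of height $a$. By \eqref{eq:size},
$|\ip\chi{P_K\varphi}|\lesssim a^{-1}$. On the other hand, we may integrate by
parts in the direction of $\nu$ on the two half-planes $|x_1|>h$. By
\eqref{eq:size} and \eqref{eq:grad},
\[
|\ip\chi{P_K\varphi}|\le\frac1{2\pi|\nu|}
\Big(\|\nabla(\chi\overline G)\|_1+\int_{|x_1|=h}|\chi G|\,dx_2\Big)
\lesssim aR^{-2}.
\]
Finally, $\min(a^{-1},aR^{-2})\le R^{-1}$.
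\end{proof}

\subsection{Proof of Theorems~\ref{thm:1} and~\ref{thm:2}}

\begin{proof}
The clusters are finite, so $\|\Phi_m^*f_m\|_1<\infty$ by
Lemma~\ref{lem:tail}. Both objectives are convex, lower semicontinuous by
Fatou's lemma, and coercive by \eqref{eq:lower}. Hence minimizers exist. Fix
one, and use the notation of Section~\ref{sec:abs}. The frames are tight with
bounds at least $1$, so $\sum_n\|z_n\|_2\le E$, and each $z_n$ is a combination
of atoms of $\Phi_n$ whose coefficients have $l_1$ norm at most $E$. We claim
that
\begin{equation}\label{eq:claim}
\sum_{\varphi\in\Lambda_m}|\ip{z_m-P_Kz}\varphi|\le o(1)\,E,\qquad m=1,2,3 .
\end{equation}

\emph{Texture.} By \eqref{eq:id}, $z_3-P_Kz=P_Mz_3-P_K(z_1+z_2)$. By
Lemma~\ref{lem:gabor} each term of the sum is $O(R^{-1}E)$. By
\eqref{eq:count} the sum is $O(r^2R^{-\epsilon}E)=O(R^{-\epsilon/2}E)$.

For $m=1,2$ we use instead $z_m-P_Kz=P_Mz-\sum_{n\ne m}z_n$. Since
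$|\ip{P_Mz}\varphi|\le E\|P_M\varphi\|_2$, the term $P_Mz$ contributes $o(1)E$
by Lemma~\ref{lem:strip}. The remaining terms do not involve the strip.

\emph{Points.} Let $\varphi\in\Lambda_1$, so that
$\|\varphi\|_1\lesssim R^{-2}$. Shearlets of scale above $j+2$ are orthogonal
to $\varphi$. All other shearlets and all Gabor atoms are bounded by
$O(R^{3/2})$. Hence
\[
\sum_{\varphi\in\Lambda_1}|\ip{z_2+z_3}\varphi|
\lesssim r^2R^{-2}R^{3/2}E=R^{-(1-\epsilon)/2}E .
\]

\emph{Line.} Gabor atoms are bounded, and $\|\varphi\|_1\lesssim R^{-3/2}$ for
$\varphi\in\Lambda_2$. Hence
$\sum_{\varphi\in\Lambda_2}|\ip{z_3}\varphi|\lesssim rR^{-1/2}E$. Wavelets of
scale below $j-2$ are orthogonal to $\Lambda_2$. For every other wavelet
$\chi$, \eqref{eq:size} gives
\begin{equation}\label{eq:overlap}
\sum_{\varphi\in\Lambda_2}|\ip\chi\varphi|
\le\|\chi\|_1\Big\|\sum_{\varphi\in\Lambda_2}|\varphi|\Big\|_\infty
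\lesssim R^{-2}R^{3/2}.
\end{equation}
So $\sum_{\varphi\in\Lambda_2}|\ip{z_1}\varphi|\lesssim R^{-1/2}E$, and
\eqref{eq:claim} is proved.

For Algorithm~\ref{alg:1} we have $P_Kz=0$. For Algorithm~\ref{alg:2}, the
heights of the active channels add up to $O(R^2)$, so by \eqref{eq:size} there
is a constant $C_0$ with
\begin{equation}\label{eq:residual}
\sum_m\sum_{\varphi\in\Lambda_m}|\ip{P_Kz}\varphi|
\le\tfrac12C_0R^2\|P_Kz\|_1\le\tfrac12\lambda\mathcal R(P_Kz).
\end{equation}
In both cases $E_\Lambda\le\frac14E+\frac12\lambda\mathcal R(P_Kz)$ for large
$j$. Lemma~\ref{lem:min} now gives
\[
\sum_m\|f_m^\star-f_m\|_2\le E\le4\delta ,
\]
and Lemma~\ref{lem:tail} completes the proof.
\end{proof}

\begin{remark}
Suppose that in Theorem~\ref{thm:2} the data are $P_Kf+\zeta$, with noise
$\zeta\in L^1\cap L^2$. By the triangle inequality, Lemma~\ref{lem:min} then
holds with $\delta+\lambda\|\zeta\|_1$ in place of $\delta$. The error is
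therefore at most $4\delta+4\lambda\|\zeta\|_1$.
\end{remark}

\section{Size of the regularization parameter}\label{sec:lambda}

Theorem 5.5 of \cite{Do} is stated for $\lambda=2^{2j}$, but its proof verifies
the condition on $\lambda$ only up to a constant. That constant cannot be
dropped.

\begin{proposition}
There is an admissible $\Xi$ with the following property. Let $Y_1=\{(1,0)\}$,
$\mathcal R(u)=\|u\|_{L^1}$ and $\lambda=2^{2j}$. Then, whatever the line, the
texture and the strip, the solutions of Algorithm~\ref{alg:2} satisfy
$\liminf_{j\to\infty}\|f_1^\star-f_1\|_2/\|f_1\|_2>0$.
\end{proposition}

\begin{proof}
Define $p$ and $q$ by $\hat p=|\xi|^{-1/2}W$ and $\hat q=W_1\hat p$. We first
show that, if the relative error tends to zero along a subsequence, then
\begin{equation}\label{eq:nec}
3\|q\|_1\le\|p\|_1 .
\end{equation}
Replacing $f_1^\star$ by $z_1=f_1^\star-f_1$ cannot lower the objective, so
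\[
\|\Phi_1^*(f_1+z_1)\|_1-\|\Phi_1^*z_1\|_1\le R^2\|f_1\|_1=cR\|p\|_1 .
\]
Only the scales $j-1,j,j+1$ contribute to the left side. After relabelling,
$R^{-1}\Phi_1^*f_1$ is an $l_1$ sequence independent of $j$, with entries
$\frac c4q(k/4)$ at scale $j+1$. Since $\|f_1\|_2=cR\|p\|_2$, the entries of
$R^{-1}\Phi_1^*z_1$ tend to zero. Dominated convergence gives
$\frac14\sum_k|q(k/4)|\le\|p\|_1$.

Let $\hat\kappa=\frac13\mathbf 1_{[-2,2]}*\mathbf 1_{[-3/2,3/2]}$. By
Cauchy--Schwarz, $\|\kappa\|_1^2\le\frac43$. The spectrum of $q$ lies in
$[-\frac12,\frac12]^2$, so Poisson summation gives
$q=\frac1{16}\sum_kq(k/4)\,(\kappa\otimes\kappa)(\cdot-k/4)$. Thus
$\|q\|_1\le\frac1{12}\sum_k|q(k/4)|$, which proves \eqref{eq:nec}.

We now construct a window that violates \eqref{eq:nec}. Fix an admissible
$\Xi_0$ with $\supp\hat\Xi_0\subset[-\frac3{32},\frac3{32}]$, and let
$\Theta_0$ and $W^0$ be the associated functions. For instance, take
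$1-\hat\Xi_0^2(t)=e^{-1/(|t|-1/16)}$ for $|t|$ slightly above $\frac1{16}$, and
$\hat\Xi_0<1$ from there on. Let $\beta\ge0$ be a nonzero even smooth function
supported in $\frac3{32}<|t|<\frac18$. For large $\tau$ put
\[
\hat\Xi=\hat\Xi_0+\omega,\qquad
\omega(t)=\tau^{-1/3}\beta(t)\big(1+\cos(\tau t^2)\big).
\]
The norm $\|u\|_{\mathbb A}=\|\check u\|_1$ is submultiplicative. The
inequality $\|u\|_{\mathbb A}^2\lesssim\|u\|_2\|u'\|_2$ gives
$\|\omega^2\|_{\mathbb A}=O(\tau^{-1/6})$. For $u=\beta\cos(\tau t^2)$, van der
Corput's second derivative estimate gives $\|\check u\|_\infty=O(\tau^{-1/2})$.
Since $\|u\|_2^2\le\|u\|_{\mathbb A}\|\check u\|_\infty$, it follows that
$\|\omega\|_{\mathbb A}\to\infty$ as $\tau\to\infty$.

Let $D=\hat\Theta-\hat\Theta_0$ and $H=\sqrt{1-D^2}-1$. The supports of $D$ and
$\hat\Theta_0$ are disjoint, so $D^2=\hat\Theta^2-\hat\Theta_0^2$. Hence
$\|D\|_{\mathbb A}\to\infty$ and $\|D^2\|_{\mathbb A}\to0$, and the binomial
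series gives $\|H\|_{\mathbb A}\to0$. From the definition of $W$,
\[
W=W^0+D(\cdot/4)+H,\qquad W_1W=W_1^0W^0+(D+DH)(\cdot/4).
\]
In particular $W$ is smooth. Multiplication by $|\xi|^{\pm1/2}$ is bounded in
$\|\cdot\|_{\mathbb A}$ on functions supported in
$\frac1{16}\le|\xi|_\infty\le\frac12$. So $\|p\|_1$ and $\|q\|_1$ are both
asymptotic to $\||\xi|^{-1/2}D(\xi/4)\|_{\mathbb A}$, and \eqref{eq:nec} fails
for large $\tau$.
\end{proof}

\section{Summary and conclusion}\label{sec:sum}

We have proved the recovery theorem for points, a line and texture from four
short lemmas. Minimality bounds the whole error by its part on the clusters and
the tail $\delta$, and one coefficient formula shows that the tail is
negligible. Two estimates on the strip, together with H\"older's inequality,
show that the clusters carry a vanishing fraction of the error.

The argument also shows the role of each hypothesis. The strip has to be narrow
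compared with the length $2^{-j}$ of a shearlet and has to avoid the points,
which gives Lemma~\ref{lem:strip}. The texture has to contain fewer than $2^j$
frequencies by a power of $2^j$, to offset the bound $2^{-j}$ of
Lemma~\ref{lem:gabor}. The unconstrained algorithm needs in addition a
parameter that exceeds a constant multiple of the wavelet height $2^{2j}$.

\begin{thebibliography}{99}

\bibitem{Do} V.~T. Do, \emph{Multi-component separation, inpainting and
denoising with recovery guarantees}, arXiv:2202.02806, 2022.

\bibitem{DG} V.~T. Do and A. Goe{\ss}mann, \emph{An asymptotic analysis of
separating pointlike and $C^\beta$-curvelike singularities},
arXiv:2107.01949, 2021.

\bibitem{DLK} V.~T. Do, R. Levie and G. Kutyniok, \emph{Analysis of
simultaneous inpainting and geometric separation based on sparse
decomposition}, arXiv:2009.09398, 2020.

\bibitem{DH} D.~L. Donoho and X. Huo, \emph{Uncertainty principles and ideal
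atomic decomposition}, IEEE Trans. Inform. Theory 47 (2001), 2845--2862.

\bibitem{DK} D.~L. Donoho and G. Kutyniok, \emph{Microlocal analysis of the
geometric separation problem}, Comm. Pure Appl. Math. 66 (2013), 1--47.

\bibitem{DS} D.~L. Donoho and P.~B. Stark, \emph{Uncertainty principles and
signal recovery}, SIAM J. Appl. Math. 49 (1989), 906--931.

\bibitem{ESQD} M. Elad, J.-L. Starck, P. Querre and D.~L. Donoho,
\emph{Simultaneous cartoon and texture image inpainting using morphological
component analysis (MCA)}, Appl. Comput. Harmon. Anal. 19 (2005), 340--358.

\bibitem{GK} M. Genzel and G. Kutyniok, \emph{Asymptotic analysis of inpainting
via universal shearlet systems}, SIAM J. Imaging Sci. 7 (2014), 2301--2339.

\bibitem{GL} K. Guo and D. Labate, \emph{The construction of smooth Parseval
frames of shearlets}, Math. Model. Nat. Phenom. 8 (2013), 82--105.

\bibitem{GL3} K. Guo and D. Labate, \emph{Geometric separation in
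$\mathbb R^3$}, J. Fourier Anal. Appl. 25 (2019).

\bibitem{GLA} K. Guo, D. Labate and J.~P. Rodriguez Ayllon, \emph{Image
inpainting using sparse multiscale representations: image recovery performance
guarantees}, Appl. Comput. Harmon. Anal. 49 (2020).

\bibitem{KKZ} E.~J. King, G. Kutyniok and X. Zhuang, \emph{Analysis of
inpainting via clustered sparsity and microlocal analysis}, J. Math. Imaging
Vision 48 (2014), 205--234.

\bibitem{KM} E.~J. King and J.~M. Murphy, \emph{A theoretical guarantee for
data completion via geometric separation}, arXiv:1705.10745, 2017.

\end{thebibliography}

\end{document}
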